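# ONE PAIR AT A TIME: A SHORT PROOF OF NON-HOMOGENIZATION FOR THE WRIGHT–GÖDEL MACHINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wright–Gödel Machine (WGM) is a self-improving agent that draws a fixed share of its parents uniformly from an archive. Its main guarantee says that, while the archive stays diverse, neither the effective number of lineages nor the diversity of the selected parents collapses. The existing proof treats these quantities separately, with two martingale limit arguments and a convex maximization. We derive both conclusions from one inequality for a single pair of parents and linearity of expectation. A short, self-contained tail estimate for the same inequality also recovers both almost-sure bounds of the original proof, with the same constants.

## 1 INTRODUCTION

An archive-based self-improving agent repeatedly selects one of its earlier versions and modifies it (Zhang et al., 2026; Wang et al., 2026). Anonymous (2026) observed that these selections can settle on one family of versions, and called the effect *genetic homogenization*. Their Theorem 1 shows that WGM escapes it when the archive is diverse: the effective number of lineages $L(T)$ does not tend to one, and the parent diversity $D(T)$ does not tend to zero.

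However, their proof, which is the only earlier one we know, uses much more than this requires. For $L(T)$, it applies a martingale strong law to every lineage and then maximizes a convex function over a simplex. For $D(T)$, it builds another martingale and invokes the martingale convergence theorem and Kronecker's lemma.

To remove these steps, we view both $D(T)$ and $1-1/L(T)$ as averages over pairs of parents. Uniform exploration keeps the expected difference within each late pair away from zero, and a bounded variable whose mean stays away from zero cannot vanish in probability.

Our contributions are the following:

- We prove the theorem, under its original hypotheses, by **one first-moment computation** that covers both measures (Theorem 1).
- We recover the **almost-sure bounds and their constants** using only Markov's inequality and the first Borel–Cantelli lemma (Proposition 1).

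## 2 PRELIMINARY AND CHALLENGES

### 2.1 ARCHIVE-BASED SELF-IMPROVEMENT

The model and definitions are those of Anonymous (2026). The search starts from an agent $a_0$. At expansion $t=1,2,\dots$, a parent $a_t$ is chosen from a finite archive $\mathcal A_t$ of size $N_t$, and its child may be admitted. No agent is ever removed, so

$$a_s\in\mathcal A_t\qquad\text{for all } s\le t. \tag{1}$$

Write $\mathcal F_{t-1}$ for the history just before $a_t$ is chosen. It determines $a_1,\dots,a_{t-1}$ and $\mathcal A_t$, including the designs and ancestry of the archived agents.

Fix $\gamma\in(0,1)$. From a fixed expansion $t_0$ onward, WGM selects parents by the rule

$$\Pr(a_t=a\mid\mathcal F_{t-1})=(1-\gamma)\,\widetilde\pi_{a,t}+\frac{\gamma}{N_t}\ \ge\ \frac{\gamma}{N_t},\qquad a\in\mathcal A_t. \tag{2}$$

WGM computes the distribution $\widetilde\pi_t$ from EXP3 weights (Auer et al., 2002) and evaluation records. Here it may be any $\mathcal F_{t-1}$-measurable distribution on $\mathcal A_t$, so the rewards are arbitrary.

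### 2.2 CHALLENGES IN THE ANALYSIS

The parents are dependent, because each one can change the archive and all later selection probabilities. In addition, the archive is assumed diverse only after a time that may depend on the entire run. Conditioning on that time could invalidate Eq. 2. We therefore record only whether the *current* archive is diverse, which is known before the next parent is drawn.

## 3 METHODOLOGY

We first put the two measures in a common form (Section 3.1), and then state the guarantees (Section 3.2).

### 3.1 PROBLEM REFORMULATION

**Definition 1** (Lineage)**.** Each child of $a_0$, together with its descendants, forms a lineage. The agent $a_0$ forms a lineage by itself.

Let $q_c(T)$ be the fraction of $a_1,\dots,a_T$ that lie in lineage $c$. For a symmetric function $g$ of two agents with values in $[0,1]$, set

$$D_g(T)=\frac1{T^2}\sum_{s=1}^T\sum_{t=1}^T g(a_s,a_t).$$

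**Definition 2** (Diversity measures)**.** Fix a symmetric difference $d(a,b)\in[0,1]$ between designs. The *parent diversity* is $D(T)=D_d(T)$, and the *effective number of reproductive lineages* is $L(T)=1/\sum_c q_c(T)^2$.

Let $d_{\rm lin}(a,b)$ be $1$ if $a$ and $b$ lie in different lineages, and $0$ otherwise. A fraction $\sum_c q_c(T)^2$ of the ordered pairs of parents share a lineage, so

$$D_{d_{\rm lin}}(T)=1-\frac1{L(T)}. \tag{3}$$

This classical identity (Simpson, 1949; Rao, 1982) lets one argument serve both measures.

### 3.2 REPRODUCTION GUARANTEE

The following is Assumption 2 of Anonymous (2026), in the formal version given by their Eq. B.3. Fix $\kappa,\delta\in(0,1]$.

**Assumption 1** (Archive diversity)**.** Almost every run has a time $m$ and lineages $c_1\ne c_2$, all of which may depend on the run, such that for every $t\ge m$:

(i) $|\mathcal A_t\cap c_i|\ge\kappa N_t$ for $i=1,2$;

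(ii) $\sum_{b\in\mathcal A_t}d(a,b)\ge\delta N_t$ for every $a\in\mathcal A_t$.

**Theorem 1** (Non-homogenization; Anonymous, 2026)**.** *Under Assumption 1 and Eq. 2, $L(T)$ does not converge to $1$ in probability, and $D(T)$ does not converge to $0$ in probability.*

The proof is in Appendix B.1. The original argument also gives two almost-sure bounds that are not part of the theorem's statement (Eqs. B.7 and B.9 there). We obtain these as well.

**Proposition 1** (Almost-sure bounds; Anonymous, 2026)**.** *Assume only Eq. 2. Outside a null set, every run on which (i) eventually holds satisfies*

$$\liminf_{T\to\infty}L(T)\ge\frac1{1-2\gamma\kappa+2\gamma^2\kappa^2},$$

*and every run on which (ii) eventually holds satisfies*

$$\liminf_{T\to\infty}D(T)\ge\gamma\delta.$$

The proof, in Appendix B.2, bounds the row sums of the triangular array $\big(g(a_s,a_t)\big)_{s<t\le T}$. Adding all rows gives the bound on $D(T)$, and one well-chosen row gives the bound on $L(T)$.

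## 4 EVALUATION

Table 1 compares the tools that the two proofs use. We take no lemma from the original paper and invoke no law of large numbers, martingale convergence theorem or martingale concentration inequality.

Table 1: **Proof Comparison.** The hypotheses and conclusions are the same in both columns.

| Conclusion | Anonymous (2026), Appendix B.2 | This paper |
|---|---|---|
| $D(T)$ does not tend to $0$ | Weighted martingale, $L^2$ martingale convergence, Kronecker's lemma | Linearity of expectation |
| $L(T)$ does not tend to $1$ | Enumeration of lineages, a martingale strong law for each, maximization over a simplex | The same computation, with $g=d_{\rm lin}$ |
| Both almost-sure bounds | Both arguments above | One row estimate, proved from Markov and Borel–Cantelli |

## 5 CONCLUSION

WGM avoids homogenization because each new parent differs, in expectation, from each earlier one. Averaging this fact over pairs proves the theorem, and applying it along rows gives the almost-sure bounds. The results are due to Anonymous (2026), and our contribution is the simpler route to them.

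## AI USE STATEMENT

An AI system produced the text and proofs of this paper.

## REFERENCES

Anonymous. Wright–Gödel Machine: Mitigating homogenization in self-improving agents. Submission to ICLR 2027, 2026.

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

Xinghong Fu, Aravinth Kulanthaivelu, and Yutaro Yamada. Self improvement via fast tree-search. *arXiv:2609.19526*, 2026.

Hédi Hadiji, Sébastien Gerchinovitz, Jean-Michel Loubes, and Gilles Stoltz. Diversity-preserving K-armed bandits, revisited. *Transactions on Machine Learning Research*, 2024.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

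Johannes Lengler, Andre Opris, and Dirk Sudholt. Analysing equilibrium states for population diversity. *arXiv:2304.09690*, 2023.

C. Radhakrishna Rao. Diversity and dissimilarity coefficients: A unified approach. *Theoretical Population Biology*, 21(1):24–43, 1982.

Edward H. Simpson. Measurement of diversity. *Nature*, 163:688, 1949.

Wenyi Wang, Piotr Piękos, Li Nanbo, Firas Laakom, Yimeng Chen, Mateusz Ostaszewski, Mingchen Zhuge, and Jürgen Schmidhuber. Huxley-Gödel Machine: Human-level coding agent development by an approximation of the optimal self-improving machine. In *International Conference on Learning Representations*, 2026.

Jenny Zhang, Shengran Hu, Cong Lu, Robert Lange, and Jeff Clune. Darwin Gödel Machine: Open-ended evolution of self-improving agents. In *International Conference on Learning Representations*, 2026.

## A RELATED WORK

### A.1 SELF-IMPROVING AGENTS

The closest work is Anonymous (2026), which contains two of our ingredients. Their Eq. B.8 is our pair inequality for $g=d$, summed over the earlier parent. Their Appendix D.4 records Eq. 3 in order to report experiments, although their proof does not use it. We add three observations:

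- Condition (i) implies condition (ii) with $(d_{\rm lin},\kappa)$ in place of $(d,\delta)$.
- Expectations suffice for the theorem, even with a run-dependent starting time.
- The row at which a lineage is first selected controls that lineage's share.

For a different selection rule, Fu et al. (2026) show that every agent of a fixed finite archive is chosen infinitely often.

### A.2 DIVERSITY IN EVOLUTIONARY SEARCH

The quantity $D_g$ is the quadratic diversity of Rao (1982), and $\sum_c q_c^2$ is the index of Simpson (1949). Studying diversity through the expected difference of two individuals is the standard approach to heterozygosity in population genetics. Lengler et al. (2023) likewise compute the expected sum of pairwise distances in evolutionary algorithms. Appendix B.1 follows this tradition.

### A.3 BANDIT METHODS AND CONCENTRATION

The uniform mixture in Eq. 2 comes from EXP3 (Auer et al., 2002). Hadiji et al. (2024) study regret under probability floors on a fixed set of arms. Appendix B.2 uses the exponential-moment method familiar from Hoeffding (1963) and Azuma (1967), and proves in full the crude estimate that it needs.

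## B PROOFS

### B.1 PROOF OF THEOREM 1

Let $(g,\lambda)$ be either $(d,\delta)$ or $(d_{\rm lin},\kappa)$. Define the $\mathcal F_{t-1}$-measurable indicator

$$I_t=\mathbf 1\Big\{t\ge t_0\ \text{ and }\ \sum_{b\in\mathcal A_t}g(a,b)\ge\lambda N_t\ \text{ for all }a\in\mathcal A_t\Big\}.$$

Almost surely, $I_t=1$ for all large $t$. For $d$ this is (ii). For $d_{\rm lin}$ it follows from (i), since every agent lies outside $c_1$ or outside $c_2$. Hence $\mathbb E[I_t]\to1$.

For $s<t$, the parent $a_s$ is determined by $\mathcal F_{t-1}$ and lies in $\mathcal A_t$. Eq. 2 therefore gives the **pair inequality**

$$\mathbb E\big[g(a_s,a_t)\mid\mathcal F_{t-1}\big]\ \ge\ I_t\,\frac{\gamma}{N_t}\sum_{b\in\mathcal A_t}g(a_s,b)\ \ge\ \gamma\lambda I_t. \tag{B.1}$$

Take expectations and sum over pairs, using symmetry and dropping the diagonal:

$$\mathbb E[D_g(T)]\ \ge\ \frac{2\gamma\lambda}{T^2}\sum_{t=1}^T(t-1)\,\mathbb E[I_t]\ \longrightarrow\ \gamma\lambda>0.$$

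Since $0\le D_g(T)\le1$, convergence to $0$ in probability would force this mean to tend to $0$. So neither $D(T)$ nor, by Eq. 3, $1-1/L(T)$ tends to $0$ in probability. ∎

### B.2 PROOF OF PROPOSITION 1

Keep $g$, $\lambda$ and $I_t$ as above. Eq. B.1 holds whether or not Assumption 1 does.

**Row estimate.** Fix $1\le s\le T$. For $t>s$, the $\mathcal F_t$-measurable variable $Y_t=\gamma\lambda I_t-g(a_s,a_t)$ lies in $[-1,1]$, and $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le0$ by Eq. B.1. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E[e^{Y_t/\sqrt T}\mid\mathcal F_{t-1}]\le1+1/T$. Markov's inequality and successive conditioning give

$$\Pr\Big(\sum_{t=s+1}^TY_t>3\sqrt T\ln T\Big)\ \le\ \frac1{T^3}\,\mathbb E\Big[\prod_{t=s+1}^Te^{Y_t/\sqrt T}\Big]\ \le\ \frac{(1+1/T)^T}{T^3}\ \le\ \frac e{T^3}.$$

These bounds have a finite sum over all pairs $s\le T$. By Borel–Cantelli, almost surely only finitely many of the events occur. Thus, on almost every run with $I_t=1$ for all large $t$,

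$$\sum_{t=s+1}^Tg(a_s,a_t)\ \ge\ \gamma\lambda(T-s)-o(T),\qquad\text{uniformly in }1\le s\le T. \tag{B.2}$$

Explicitly, for large $T$ the error is at most $3\sqrt T\ln T+|\{t:I_t=0\}|$.

**Parent diversity.** On a run satisfying (ii), take $g=d$ and sum Eq. B.2 over $s$:

$$D(T)\ \ge\ \frac2{T^2}\sum_{s=1}^T\gamma\delta(T-s)-o(1)\ =\ \gamma\delta-o(1).$$

**Effective number of lineages.** On a run satisfying (i), take $g=d_{\rm lin}$ and put $\sigma=\gamma\kappa$. Choose a lineage with the largest share $p=\max_c q_c(T)$, and let $s$ be the first expansion at which it was selected. The $s-1$ earlier parents all lie outside it. Counting the parents outside it and using Eq. B.2,

$$T(1-p)=(s-1)+\sum_{t=s+1}^Td_{\rm lin}(a_s,a_t)\ \ge\ \sigma T-o(T).$$

Hence $p\le1-\sigma+o(1)$. If $p\ge1/2$, then

$$\sum_cq_c(T)^2\ \le\ p^2+(1-p)^2\ \le\ (1-\sigma)^2+\sigma^2+o(1),$$

because $x^2+(1-x)^2$ increases for $x\ge1/2$. If $p<1/2$, then $\sum_cq_c(T)^2\le p<1/2\le(1-\sigma)^2+\sigma^2$. In both cases $1/L(T)\le1-2\sigma+2\sigma^2+o(1)$, as required. ∎

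### B.3 DISCUSSION OF ASSUMPTION 1

**Two fixed lineages are unnecessary.** Both proofs use (i) only to know that, eventually, no lineage holds more than a $1-\kappa$ fraction of the archive. Both results hold under this weaker condition, which allows the large lineages to change over time.

**Asynchronous execution.** The proofs never refer to the time at which a child is admitted. They apply unchanged to parallel expansions, with the parents numbered in the order in which they are drawn.
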